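\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathbb T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Convergence of the primal-dual projection dynamics]{Strong convergence and sharp rates for the dynamical system related to primal-dual splitting projection methods}
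\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34G20, 37N40, 47H05, 47J25}
\keywords{Haugazeau's method, projective dynamical systems, strong convergence, quasimonotone operators, convergence rates, error bounds}

\begin{abstract}
We study the dynamical system of Bednarczuk, Dhara and Rutkowski for composite monotone inclusions in Hilbert spaces. Its trajectories were known to converge strongly under the hypothesis that all their weak cluster points equal the nearest primal-dual solution. We remove this hypothesis for the primal-dual system, and for every locally Lipschitz firmly quasinonexpansive operator $\T$ with $\Id-\T$ quasimonotone. Without quasimonotonicity, convergence holds in the plane and can fail in $\mathbb R^3$. For the primal-dual system we prove that the residual is integrable, is $o(1/t)$, and decays exponentially under a linear error bound. For firmly nonexpansive operators and trajectories issued from the anchor, the worst-case residual at time $t$ is exactly $d/(1+t)$, where $d$ is the distance from the anchor to the solution set.
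\end{abstract}
\maketitle

\section{Introduction}

Let $\HH$ and $\G$ be real Hilbert spaces, let $A:\HH\rightrightarrows\HH$ and $B:\G\rightrightarrows\G$ be maximally monotone, and let $L:\HH\to\G$ be linear and bounded. We are concerned with the inclusion
\begin{equation}\tag{P}\label{P}
0\in Ap+L^*BLp
\end{equation}
and with its dual
\begin{equation}\tag{D}\label{Dual}
0\in -LA^{-1}(-L^*v^*)+B^{-1}v^*.
\end{equation}
Solutions of \eqref{P} and \eqref{Dual} are paired in the Kuhn--Tucker set
\begin{equation}\tag{Z}\label{Z}
Z:=\{(p,v^*)\in\HH\times\G\mid -L^*v^*\in Ap,\ Lp\in B^{-1}v^*\},
\end{equation}
which we assume to be nonempty. To approach the projection $\bar z:=P_Z(\bar w)$ of a given anchor $\bar w$, Bednarczuk, Dhara and Rutkowski \cite{BDR} proposed the system
\begin{equation}\tag{S}\label{S}
\begin{aligned}
&\dot x(t)=Q(\bar w,x(t),\T x(t))-x(t),\quad t\ge0,\\
&x(0)=x_0.
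\end{aligned}
\end{equation}
Here $\T$ is an operator with $\Fix\T=Z$, recalled in Section \ref{sec:form}, and
\[
Q(\bar w,x,y):=P_{H(\bar w,x)\cap H(x,y)}(\bar w),\qquad
H(x,y):=\{q\mid \ip{q-y}{x-y}\le0\}.
\]
The Euler scheme for \eqref{S} with unit step is
\begin{equation}\label{discrete}
x_{j+1}=Q(\bar w,x_j,\T x_j),\quad j\in\mathbb N.
\end{equation}
This is Haugazeau's method \cite{Hau,BC01}, which was applied to \eqref{P}--\eqref{Dual} in \cite{ACS}.

The main theorems of \cite{BDR} give a unique global solution of \eqref{S}, for initial points away from $\bar w$ and under continuity and local Lipschitz assumptions on the vector field. They give $x(t)\to\bar z$ \emph{provided that}
\begin{equation}\tag{W}\label{W}
t_j\to+\infty,\quad x(t_j)\rightharpoonup\tilde x\quad\Longrightarrow\quad\tilde x=\bar z.
\end{equation}
As the trajectory is bounded, \eqref{W} amounts to assuming its weak convergence to $\bar z$. Neither \eqref{W} nor its substitutes in \cite[Section 6]{BDR} are verified there for \eqref{P}--\eqref{Dual}, and no rate is given. We know of no later work that settles these questions.

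More is known for other flows. Bo\c t and Csetnek \cite{BotCs} obtained weak convergence and the residual rate $o(1/\sqrt t)$ for $\dot x=Tx-x$ with $T$ nonexpansive. Suh, Park and Ryu \cite{SPR} and Bo\c t and Nguyen \cite{BN} studied
\begin{equation}\label{anchor}
\dot x(t)=-Mx(t)-\varepsilon(t)(x(t)-\bar w)
\end{equation}
with $M$ monotone. For $\varepsilon(t)=1/t$ they proved strong convergence and $\|Mx(t)\|=O(1/t)$. A state-dependent choice of $\varepsilon$ in \cite[Theorem 7.1]{SPR} keeps this rate and gives exponential decay for strongly monotone $M$, the existence of the trajectory being assumed. The rate $o(1/t)$ is known for second order nonautonomous systems, with weak convergence in \cite{BCN} and, recently, with strong convergence in \cite{ZZZ}.

These results do not cover \eqref{S}. When \eqref{S} is written as a combination of $\T x-x$ and $\bar w-x$, both coefficients are nonsmooth functions of the state, and the second one can be negative.

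Our contribution is the following. For the primal-dual system, with arbitrary step parameters, we prove that $x(t)\to\bar z$ strongly without assuming \eqref{W}, and that
\[
\int_0^{+\infty}\|x(t)-\T x(t)\|\,dt<+\infty,\qquad \|x(t)-\T x(t)\|=o(1/t).
\]
We also obtain faster rates under error bounds, an exact worst-case bound for firmly nonexpansive $\T$, and an example showing that \eqref{W} cannot be deleted in the full generality of \cite{BDR}. Section \ref{sec:form} describes the problem, and Section \ref{sec:prelim} contains the assumptions and the main theorems. Local solutions are constructed in Section \ref{sec:local} and extended in Section \ref{sec:ext}. Convergence and rates are proved in Section \ref{sec:infty} and applied to splitting methods in Section \ref{sec:appl}.

\section{Formulation of the problem}\label{sec:form}

Fix $\gamma,\mu>0$ and write $J_{\gamma A}:=(\Id+\gamma A)^{-1}$. For $x=(p,v^*)\in\HH\times\G$ put
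\begin{equation}\label{block}
\begin{aligned}
\hat p&:=J_{\gamma A}(p-\gamma L^*v^*),& \hat p^*&:=\gamma^{-1}(p-\hat p)-L^*v^*,\\
\hat q&:=J_{\mu B}(Lp+\mu v^*),& \hat q^*&:=\mu^{-1}(Lp-\hat q)+v^*,\\
s^*(x)&:=(\hat p^*+L^*\hat q^*,\ \hat q-L\hat p),\quad& \eta(x)&:=\ip{\hat p}{\hat p^*}+\ip{\hat q}{\hat q^*}.
\end{aligned}
\end{equation}
The primal-dual operator of \cite{ACS,BDR} is
\begin{equation}\label{Tpd}
\T x:=P_{\{u\,\mid\,\ip{u}{s^*(x)}\le\eta(x)\}}(x).
\end{equation}
Let $\bar w\notin Z$ and $d:=\|\bar w-\bar z\|$. As in \cite{BDR}, the phase space is the closed ball with diameter $[\bar w,\bar z]$,
\[
\D:=\{x\mid g(x)\ge0\},\qquad g(x):=\ip{x-\bar w}{\bar z-x}.
\]
We have $g\le d^2/4$, and expanding $\|(x-\bar w)+(\bar z-x)\|^2$ gives
\begin{equation}\label{ball}
\|x-\bar z\|^2\le d^2-\|x-\bar w\|^2,\quad x\in\D.
\end{equation}
In \cite{BDR} a ball around $\bar w$ is removed from $\D$. We keep all of $\D$, because $\bar w$ is the natural initial point when $\bar z$ is unknown.

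By \eqref{ball}, convergence follows once $\|x(t)-\bar w\|\to d$. For the scheme \eqref{discrete}, the usual proof rests on the inequality
\[
\|x_{j+1}-\bar w\|^2\ge\|x_j-\bar w\|^2+\|x_{j+1}-x_j\|^2 .
\]
The gain is quadratic in the step and disappears in continuous time. In fact, the vector field of \eqref{S} can be tangent to the spheres centred at $\bar w$ on an open set (see Lemma \ref{lem:field}). The problem is to control the motion along these spheres.

\section{Preliminaries}\label{sec:prelim}

From now on $\X$ is a real Hilbert space, $\T:\X\to\X$, $Z:=\Fix\T\neq\emptyset$ and $\bar w\notin Z$. Our standing assumption is:
\begin{enumerate}[label=(\Alph*)]
\item\label{A} $\T$ is locally Lipschitz on $\X\setminus Z$ and firmly quasinonexpansive, i.e.,
\[
\ip{\T x-x}{z-x}\ge\|\T x-x\|^2\quad\text{for all }x\in\X,\ z\in Z.
\]
\end{enumerate}
Then $Z=\bigcap_xH(x,\T x)$ is closed and convex, and $\bar z$, $d$, $g$, $\D$ are defined as before. For convergence and for rates we use, respectively, the following conditions.
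\begin{enumerate}[label=(\Alph*),start=2]
\item\label{B} $\Id-\T$ is quasimonotone on the open ball $\mathbb B(\bar w,d)$, i.e., for $x,y$ in this ball,
\[
\ip{y-\T y}{x-y}>0\ \Longrightarrow\ \ip{x-\T x}{x-y}\ge0 .
\]
\item\label{C} There are a map $M:\X\to\X$ with $M^{-1}(0)=Z$, constants $\sigma_0>0$, $\kappa\ge1$, and a self-adjoint linear operator $N$ with $\sigma_0\Id\le N\le\kappa\sigma_0\Id$ such that, with $\|u\|_N^2:=\ip{Nu}{u}$,
\begin{gather}
\ip{Mx-My}{x-y}\ge\|Mx-My\|_N^2,\quad x,y\in\X,\label{coco}\\
\T x=x-\frac{\|Mx\|_N^2}{\|Mx\|^2}\,Mx,\quad x\notin Z.\label{TM}
\end{gather}
\end{enumerate}

\begin{remark}\label{rem:C}
Condition \ref{C} implies \ref{A} and \ref{B}. Indeed, \eqref{coco} shows that $M$ is Lipschitz and monotone, and with $y\in Z$ it gives the inequality in \ref{A}. Moreover, the product of a monotone map and a nonnegative function is quasimonotone. Every firmly nonexpansive $\T$ satisfies \ref{C} with $M=\Id-\T$ and $N=\Id$. The operator \eqref{Tpd} satisfies \ref{C} for all $\gamma,\mu>0$ (Proposition \ref{prop:pd}).
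\end{remark}

\begin{definition}
Let $\mathcal T\subset[0,+\infty)$ be a nondegenerate interval containing $0$. A \emph{solution} of \eqref{S} on $\mathcal T$ is a $C^1$ map $x:\mathcal T\to\D$ with $x(0)=x_0$ which satisfies the equation at every point of $\mathcal T$, with one-sided derivatives at endpoints.
\end{definition}

We can now state the main results.

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Under \ref{A}, system \eqref{S} has exactly one solution on $[0,+\infty)$ for every $x_0\in\D$, including $x_0=\bar w$.
\end{theorem}

\begin{theorem}[Strong convergence]\label{thm:conv}
Assume \ref{A}. If \ref{B} holds, or if $\dim\X\le2$, then $\|x(t)-\bar z\|\to0$ as $t\to+\infty$ for every $x_0\in\D$.

In $\mathbb R^3$ there is a globally Lipschitz $C^\infty$ operator satisfying \ref{A} for which the solution with $x_0=\bar w$ stays at a positive distance from $Z$.
\end{theorem}

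\begin{theorem}[Rates]\label{thm:rate}
Assume \ref{C} and let $x_0\in\D$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\int_0^{+\infty}\|x(t)-\T x(t)\|\,dt<+\infty$ and $\|x(t)-\T x(t)\|=o(1/t)$.
\item Suppose that, for some $k>0$ and $\theta\in(0,1]$,
\begin{equation}\label{EB}
\dist(x,Z)\le k\|x-\T x\|^\theta\quad\text{for all $x$ near }\bar z.
\end{equation}
If $\theta=1$, then $\|x(t)-\T x(t)\|+\|x(t)-\bar z\|^2=O(e^{-t/(3k)})$. If $\theta<1$, then
\[
\|x(t)-\T x(t)\|=O\big(t^{-1/(1-\theta)}\big),\qquad\|x(t)-\bar z\|^2=O\big(t^{-\theta/(1-\theta)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Trajectories issued from the anchor]\label{thm:anchor}
Let $x_0=\bar w$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\T$ is firmly nonexpansive, then
\[
\|x(t)-\T x(t)\|\le\frac{d}{1+t},\quad t\ge0.
\]
For each $t\ge0$, equality holds for some firmly nonexpansive operator on $\mathbb R$.
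\item If \ref{C} holds with $\kappa<7+4\sqrt3$, then $\beta:=1-\frac{(1+\kappa)^2}{16\kappa}>0$ and
\[
\|x(t)-\T x(t)\|\le\frac{36\,d}{\beta t},\quad t>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $x_0\ne\bar w$, Theorem \ref{thm:exist} also follows from \cite{BDR} once the regularity of the vector field is checked. Theorem \ref{thm:conv} needs neither compactness nor the demiclosedness of $\Id-\T$, which is the usual hypothesis for \eqref{discrete} (see \cite[Theorem 30.8]{BC}). The constants implied in Theorem \ref{thm:rate} depend on the trajectory, and we do not know whether the restriction on $\kappa$ in Theorem \ref{thm:anchor}(ii) is necessary. All rates refer to \eqref{S} in its given time scale. We do not claim them for \eqref{discrete}; see \cite[Section 7]{Pang} for examples of slow convergence of Haugazeau's algorithm.
\end{remark}

\section{Solutions to \texorpdfstring{\eqref{S}}{(S)} on closed intervals}\label{sec:local}

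In Sections \ref{sec:local}--\ref{sec:infty} we assume \ref{A} and translate the origin so that $\bar w=0$. Thus $d=\|\bar z\|$. Put $F(x):=Q(0,x,\T x)-x$ and $r:=\|x\|$. For $x\notin Z$ define
\[
a:=\|\T x-x\|,\qquad n:=\frac{\T x-x}{a},\qquad c:=\ip{x}{n},\qquad x^\perp:=x-cn,\qquad h:=\|x^\perp\|.
\]
These are functions of $x$, and along a solution we regard them as functions of $t$. We have $r^2=c^2+h^2$ and, by \ref{A},
\begin{equation}\label{cutter}
\ip{n}{\bar z-x}\ge a,\quad\text{hence}\quad a\le\|x-\bar z\|\quad\text{and}\quad a+c\le d.
\end{equation}
On the open set $U:=\{x\notin Z\mid\max\{ac,h^2\}>0\}$ let
\[
\omega:=\frac{ac}{\max\{ac,h^2\}},\qquad\lambda:=a+\omega c.
\]
Note that $\omega\le1$ and $\lambda\ge a>0$, and that $\omega$ may be negative. Formula \eqref{field} below is a rewriting of Haugazeau's formula for $Q$ \cite{Hau}.

\begin{lemma}\label{lem:field}
\begin{enumerate}[label=\textup{(\roman*)}]
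\item $F$ is well defined on $\D$, where $0\le\ip{F}{x}\le r(d-r)$ and $\|F\|^2\le d^2-r^2$. Moreover, $F(0)=\T0\ne0$ and $F(\bar z)=0$.
\item $\D\setminus\{0,\bar z\}\subset U$. On $U$ the map $F$ is well defined and locally Lipschitz, and
\begin{equation}\label{field}
F=an-\omega x^\perp=\lambda n-\omega x,\qquad\ip{F}{x}=\max\{ac-h^2,0\}.
\end{equation}
In particular, $\ip Fx=0$ wherever $\omega<1$.
\item On $U$ we have $a\le\|F\|\le\lambda$, $\ \omega r\le\lambda$, and
\begin{equation}\label{gineq}
\ip{\nabla g}{F}\ge\|F\|^2-\omega g.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\in\D$ the set $H(0,x)\cap H(x,\T x)$ contains $\bar z$, so $F(x)$ exists and $\|x+F\|\le d$. Since $x+F\in H(0,x)$, we have $\ip Fx\ge0$. These two facts give the inequalities, and hence $F(\bar z)=0$. Finally, $F(0)=P_{H(0,\T0)}(0)=\T0$.

(ii) Let $x\in\D\setminus\{0,\bar z\}$. By \eqref{ball}, $r<d$, so $x\notin Z$. If $h=0$, then $x=cn$ with $c\neq0$ and $0\le g(x)=c\ip{n}{\bar z-x}$, so $c>0$ by \eqref{cutter}. Thus $x\in U$.

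Now let $x\in U$. The point $Q(0,x,\T x)$ minimizes $\frac12\|q\|^2$ subject to
\[
\ip qn\ge a+c,\qquad\ip{q-x}{x}\ge0.
\]
Consider $q:=x+an-\omega x^\perp=\lambda n+(1-\omega)x$. It satisfies the first constraint with equality. Also $\ip{q-x}{x}=ac-\omega h^2=\max\{ac-h^2,0\}$, which vanishes if $\omega<1$. So $q$ satisfies the optimality conditions with the nonnegative multipliers $\lambda$ and $1-\omega$. This proves \eqref{field}, in which every term is locally Lipschitz on $U$.

(iii) We have $\ip Fn=a$ and $\omega\ip Fx=\ip Fx\ge0$. Hence $\|F\|\ge a$,
\[
\lambda^2=\|F+\omega x\|^2\ge\|F\|^2+\omega^2r^2,\qquad\|F\|^2=\lambda a-\ip Fx.
\]
Since $\nabla g(x)=\bar z-2x$, inequality \eqref{cutter} gives
\[
\ip{\nabla g}{F}=\lambda\ip{n}{\bar z-x}-\omega g-\ip Fx\ge\|F\|^2-\omega g.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:apriori}
Along every solution, $r$ is nondecreasing. If $x_0\ne\bar z$, then for $t>0$
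\[
r(t)>0,\qquad d-r(t)\ge(d-r(0))e^{-t}>0,\qquad x(t)\in U,\qquad g(x(t))>0.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:field}(i), $0\le\frac12\frac{d}{dt}r^2\le r(d-r)$, and $\dot x(0)\ne0$ if $x_0=0$. This gives the assertions on $r$, and then $x(t)\in U$ by Lemma \ref{lem:field}(ii). If $g(x(t))=0$ for some $t>0$, then $\frac d{dt}g(x(t))>0$ by \eqref{gineq}. So $g$ would be negative just before $t$, which is impossible in $\D$.
\end{proof}

\begin{proposition}\label{prop:local}
For each $x_0\in\D$, system \eqref{S} has a solution on some interval $[0,t_1]$, $t_1>0$. Any two solutions agree on their common interval of definition.
\end{proposition}

\begin{proof}
If $x_0=\bar z$, the constant function is a solution. It is the only one, by \eqref{ball} and the monotonicity of $r$.

If $x_0\in\D\setminus\{0,\bar z\}$, the Picard--Lindel\"of theorem gives a local integral curve of $F$ in $U$. Along it $\dot g\ge-\omega g$, so it stays in $\D$. Uniqueness holds because every solution remains in $U$.

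Let $x_0=0$. The field $F_1:=an-x^\perp$ is Lipschitz near $0$, and $F_1(0)=\T0$. Along any curve with $x(t)=t\,\T0+o(t)$ we have
\[
ac=t\|\T0\|^2+o(t),\qquad h^2=O(t^2),\qquad g=t\ip{\T0}{\bar z}+o(t).
\]
By \ref{A}, $\ip{\T0}{\bar z}>0$. So for small $t>0$ such a curve lies in $\D$ and satisfies $ac>h^2$, whence $F=F_1$ along it. Therefore, near $t=0$, a curve solves \eqref{S} if and only if it is the integral curve of $F_1$ issued from $0$. For $t>0$ solutions lie in $U$, where uniqueness holds.
\end{proof}

\section{Extendability of solutions to \texorpdfstring{\eqref{S}}{(S)}}\label{sec:ext}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We may assume $x_0\neq\bar z$. By Proposition \ref{prop:local} there is a unique maximal solution. Suppose that the right endpoint $t_*$ of its interval is finite. Since $\|\dot x\|\le d$, the limit $x_*:=\lim_{t\uparrow t_*}x(t)\in\D$ exists. By Proposition \ref{prop:apriori}, $0<\|x_*\|<d$. Hence $x_*\in U$ and $\dot x(t)\to F(x_*)$. Appending the local solution issued from $x_*$ gives a $C^1$ extension beyond $t_*$, a contradiction.
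\end{proof}

\section{Behaviour of trajectories at \texorpdfstring{$+\infty$}{infinity}}\label{sec:infty}

This section contains the proofs of Theorems \ref{thm:conv}--\ref{thm:anchor}. Throughout, $x(\cdot)$ is the global solution and $x_0\ne\bar z$, the other case being trivial.

\subsection{Strong convergence}
We begin with the counterexample.

\begin{example}\label{ex:cycle}
Let $\X=\mathbb R^3$ and $e=(0,0,1)$, and let $\angle x$ be the angle between $x$ and $e$. Put
\begin{align*}
\Omega&:=\{x\mid 1/4\le\|x\|\le1/3,\ \pi/6\le\angle x\le\pi/3\},\\
\Sigma&:=\{x\in\Omega\mid\|x\|=1/3\ \text{ or }\ \angle x\in\{\pi/6,\pi/3\}\}.
\end{align*}
Fix a unit vector $\xi$ with $\angle\xi=\pi/4$. The segment $[0,\xi/4]$ is disjoint from $\Sigma$. Let $u_1(x):=\xi$ and $u_2(x):=x+e\times x$. Then $\ip{u_1(x)}{e-x}>0$ on $[0,\xi/4]$, and
\[
\ip{u_2(x)}{e-x}=\ip{x}{e-x}=\|x\|(\cos\angle x-\|x\|)>0\quad\text{on }\Sigma.
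\]
Choose $C^\infty$ functions $\varphi_1,\varphi_2:\mathbb R^3\to[0,1]$, equal to $1$ on $[0,\xi/4]$ and on $\Sigma$ respectively, with disjoint compact supports, such that $\ip{u_i(x)}{e-x}>0$ on the support of $\varphi_i$. Set
\[
u(x):=\varphi_1(x)u_1(x)+\varphi_2(x)u_2(x)+(1-\varphi_1(x)-\varphi_2(x))(e-x).
\]
On the two supports $\ip{u(x)}{e-x}>0$, and elsewhere $u(x)=e-x$. By compactness there are $c_1,c_2>0$ with
\[
\ip{u(x)}{e-x}\ge c_1\|e-x\|^2,\qquad\|u(x)\|\le c_2\|e-x\|,\qquad x\in\mathbb R^3.
\]
For $0<\varepsilon\le c_1/c_2^2$, the operator $\T:=\Id+\varepsilon u$ is smooth and globally Lipschitz, and it satisfies \ref{A} with $Z=\{e\}$. It also satisfies \eqref{EB} with $\theta=1$.

On $\Sigma$, the function $h$ is positive and independent of $\varepsilon$, while $ac=\varepsilon\|x\|^2$. Take $\varepsilon$ so small that $ac<h^2$ on $\Sigma$. By \eqref{field}, for $x\in\Sigma$ the vector $F(x)$ is nonzero, orthogonal to $x$, and lies in the span of $x$ and $e\times x$. It is therefore a nonzero multiple of $e\times x$. So each horizontal circle of which $\Sigma$ is composed is a periodic orbit, and by uniqueness in $U$ no other orbit meets $\Sigma$.

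On $[0,\xi/4]$ we have $F=\varepsilon\xi$, so the solution issued from $0$ reaches $\xi/4\in\Omega\setminus\Sigma$. Its norm is nondecreasing, so it could leave $\Omega$ only through $\Sigma$. It thus remains in $\Omega$, at distance at least $2/3$ from $Z$.

By Lemma \ref{lem:field} and \cite[Section 7]{BDR}, this field meets all standing assumptions of \cite{BDR}. Note also that the discrete scheme \eqref{discrete} started at $0$ does converge to $e$, by \cite[Theorem 30.8]{BC}.
\end{example}

In the positive part of Theorem \ref{thm:conv} we use the Lyapunov function $\|x-y\|^2/g(x)$ for a suitable interior point $y$ of $\D$. It is an increasing function of the distance from $x$ to $y$ in the Poincar\'e metric of this ball. Division by $g$ cancels the term whose sign depends on $\omega$.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The last assertion is Example \ref{ex:cycle}. Let $R:=\lim_{t\to+\infty}r(t)\in(0,d]$. By \eqref{ball} it suffices to prove $R=d$, so suppose that $R<d$.

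\emph{Case 1: \ref{B} holds.} Apply Lemma \ref{lem:minty} (see Appendix) to the field $n$, and let $y=Rn(y)$ be the point it provides. By \eqref{cutter}, $g(y)=R\ip{n(y)}{\bar z-y}>0$. For $t>0$ put
\[
E:=\|x-y\|^2,\qquad\Psi:=E/g(x).
\]
From \eqref{field} and $2\ip{x}{x-y}=E+r^2-R^2$ we get
\[
\dot E=-2\lambda\ip{n}{y-x}-\omega E+\omega(R^2-r^2).
\]
Since $\dot g\ge-\omega g$ and $\omega\le\lambda/r$,
\begin{equation}\label{Psi}
\dot\Psi\le\frac{\dot E+\omega E}{g}\le\frac\lambda g\Big(-2\ip{n}{y-x}+\frac{R^2-r^2}{r}\Big).
\end{equation}
Fix $\tau>0$. As $g(y)>0$, there is $\varepsilon>0$ such that $\Psi\ge\tau$ implies $\|x-y\|\ge\varepsilon$. By Lemma \ref{lem:minty}, this in turn implies $\ip{n}{y-x}\ge\nu$ for some $\nu>0$. Choose $t_1>0$ with $(R^2-r^2)/r\le\nu$ on $[t_1,+\infty)$. Using $\lambda\ge\|\dot x\|$ and $g\le d^2/4$ in \eqref{Psi}, we obtain
\[
\dot\Psi(t)\le-\frac{4\nu}{d^2}\|\dot x(t)\|\quad\text{whenever }t\ge t_1\text{ and }\Psi(t)\ge\tau.
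\]
Consequently, either $\Psi\ge\tau$ on all of $[t_1,+\infty)$ and the trajectory has finite length, or $\Psi\le\tau$ from some time on. If the first alternative holds for some $\tau$, then $x(t)$ converges strongly. If the second holds for every $\tau$, then $E\le d^2\Psi/4\to0$, and again $x(t)$ converges strongly.

The limit $x_*$ lies in $\D$ and has norm $R\in(0,d)$, so $x_*\in U$. Then $\dot x(t)\to F(x_*)\neq0$, which is impossible for a bounded trajectory.

\emph{Case 2: $\dim\X\le2$.} The set $\Gamma:=\{x\in\D\mid\|x\|=R\}\subset U$ is a point or a compact circular arc contained in an open half-plane. Let $x_*\in\Gamma$ be a cluster point of $x(t)$ as $t\to+\infty$. By continuous dependence on initial data, the solution issued from $x_*$ stays in $\Gamma$ for all $t\ge0$. Its velocity is continuous and has norm at least $\min_\Gamma a>0$. So it travels an infinite distance along $\Gamma$ in one direction, which is impossible.
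\end{proof}

\subsection{Decay of the residual}
Assume \ref{C}. By Theorem \ref{thm:conv} and \eqref{cutter}, $x(t)\to\bar z$ and $a(t)\to0$. Along the solution put
\[
m:=-Mx,\quad\ell:=\|m\|,\quad b:=\|m\|_N,\quad\sigma:=\ip{Nn}{n},\quad\rho:=a+c,\quad\delta:=r-c.
\]
By \eqref{TM},
\begin{equation}\label{rel}
m=\ell n,\qquad a=b^2/\ell=\sigma\ell=\sqrt\sigma\,b,\qquad\sigma_0\le\sigma\le\kappa\sigma_0.
\end{equation}
These functions are locally Lipschitz in $t$. As $\X$ is a Hilbert space, they are differentiable almost everywhere. We write $s:=\dot b/b$. The first lemma comes from differentiating the monotonicity inequality along the trajectory, a standard device also used in \cite{SPR,BN}.

\begin{lemma}\label{lem:diff}
For almost every $t>0$,
\begin{gather}
\dot\ell=\ip{\dot m}{n},\qquad\ell(\dot c-a)=\ip{\dot m}{x^\perp},\label{d0}\\
\omega\ell(\dot c-a)\ge a\dot\ell+\|\dot m\|_N^2,\label{d1}\\
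\dot a+\omega\dot c\ge a(\omega+2s+s^2).\label{d2}
\end{gather}
Almost everywhere on the open set $\{t>0\mid\omega(t)<1\}$,
\begin{equation}\label{d3}
\frac d{dt}\log\frac ah\ge\omega+2s+s^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot m=\dot\ell n+\ell\dot n$ and $\ip{\dot n}{n}=0$. Hence $\dot c=\ip{\dot x}{n}+\ip{x}{\dot n}=a+\ip{x^\perp}{\dot n}$, and \eqref{d0} follows. Applying \eqref{coco} to difference quotients gives
\[
-\|\dot m\|_N^2\ge\ip{\dot m}{\dot x}=\ip{\dot m}{an-\omega x^\perp},
\]
which is \eqref{d1}. From $a\ell=b^2$ we get $a\dot\ell=2b\dot b-\ell\dot a$. Also $\|\dot m\|_N\ge|\dot b|$. Substituting in \eqref{d1} and dividing by $\ell$ yields \eqref{d2}.

Where $\omega<1$, we have $h>0$, $\omega=ac/h^2$ and $\dot r=0$. Then $c\dot c=-h\dot h$, so $\omega\dot c=-a\dot h/h$, and \eqref{d2} becomes \eqref{d3}.
\end{proof}

Next we show that the residual is nonincreasing up to a constant factor.

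\begin{lemma}\label{lem:quasi}
If $\omega(t)>0$, then at time $t$
\begin{equation}\label{delta}
c>0,\qquad h^2\le\frac{ac}{\omega},\qquad\delta\le\frac a{2\omega}.
\end{equation}
If $0<t'<t$ and $\omega(t'),\omega(t)\ge3/4$, then $a(t)\le\max\{36,\kappa\}\,a(t')$.
\end{lemma}

\begin{proof}
The first two inequalities follow from the definition of $\omega$, and the third from $\delta=h^2/(r+c)$ and $r\ge c$.

Mark values at $t'$ by a prime. If $\ell\le\ell'$, then $a\le\kappa a'$ by \eqref{rel}. Let $\ell>\ell'$. By \eqref{coco}, $r\ge r'$ and \eqref{delta},
\begin{align*}
(b-b')^2&\le-\ip{m-m'}{x-x'}\le-\ell c-\ell'c'+\ell r'+\ell'r\\
&=-(\ell-\ell')(r-r')+\ell\delta+\ell'\delta'\le\tfrac23(b^2+b'^2).
\end{align*}
Thus $b^2+b'^2\le6bb'$, so $b\le6b'$ and $a=b^2/\ell\le36\,b'^2/\ell'=36a'$.
\end{proof}

The following lemma controls the motion along spheres at large times.

\begin{lemma}\label{lem:trap}
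As $t\to+\infty$, we have $\omega\to1$, $c\to d$ and $\sigma\to\sigma_*:=\ip{N\bar z}{\bar z}/d^2$.
\end{lemma}

\begin{proof}
Since $r<d$ and $r\to d$, the function $r$ is not eventually constant. So $\omega(t)=1$ for arbitrarily large $t$. Fix $\omega_0\in(9/16,1)$ and let $\Lambda:=\{t>0\mid\omega(t)\ge\omega_0\}$. As $t\to+\infty$ in $\Lambda$, \eqref{delta} gives $h\to0$ and $c\to d$. Hence $n=(x-x^\perp)/c\to\bar z/d$ and $\sigma\to\sigma_*$. Thus $\chi:=\sqrt\sigma/c$ has a positive limit along $\Lambda$, and we can choose $t_1$ such that $\omega(t_1)=1$ and
\begin{equation}\label{chi}
\chi(t')>\omega_0\chi(t)\quad\text{for all }t,t'\in\Lambda\cap[t_1,+\infty).
\end{equation}

We claim that $\omega>\omega_0$ on $[t_1,+\infty)$. Otherwise there are $t_1\le t_2<t_3$ with $\omega(t_2)=1$, $\omega(t_3)=\omega_0$ and $\omega_0<\omega<1$ on $(t_2,t_3)$. On this interval $\omega\chi=\sqrt\sigma\,a/h^2=(a/h)^2/b$. By \eqref{d3}, almost everywhere on it,
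\[
\frac d{dt}\log(\omega\chi)\ge2\omega+3s+2s^2\ge2\omega-\frac98>0 .
\]
Therefore $\chi(t_2)\le\omega_0\chi(t_3)$, contrary to \eqref{chi}. So $\Lambda$ contains $[t_1,+\infty)$. Since $\omega_0$ can be taken arbitrarily close to $1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Step 1.} Consider the locally Lipschitz function
\[
\Theta:=\tfrac12\|x+F(x)\|^2=\tfrac12\rho^2+\tfrac12(1-\omega)^2h^2,\quad t>0.
\]
Since $r^2\le2\Theta\le d^2$, we have $\Theta\to d^2/2$. We claim that, almost everywhere,
\begin{equation}\label{Theta}
\dot\Theta\ge a\lambda(\omega+2s+s^2).
\end{equation}
On $\{\omega=1\}$ we have $\Theta=\rho^2/2$ and $\rho=\lambda$. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree, so \eqref{d2} gives \eqref{Theta} on this set. On $\{\omega<1\}$, the function $r$ is locally constant, $2\Theta=r^2+\|F\|^2$, and $\|F\|^2=a\lambda=a^2r^2/h^2$. There $\dot\Theta=a\lambda\frac d{dt}\log(a/h)$, and \eqref{d3} gives \eqref{Theta}.

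\emph{Step 2.} Put $I(t):=\int_t^{+\infty}a$. We show that, for all large $t$,
\begin{equation}\label{tail}
d-r(t)\le I(t)\le3(d-r(t)).
\end{equation}
The first inequality holds because $\dot r\le a$ by \eqref{field}. For the second, let $\tilde a:=\sqrt{\sigma_*}\,b$ and $\varphi:=a\lambda/(d\,\tilde a)$. By Lemma \ref{lem:trap}, $\tilde a/a\to1$ and $\varphi\to1$. Using \eqref{Theta} and minimizing over $s$, we get almost everywhere
\[
\frac{\dot\Theta}{d}-\dot{\tilde a}\ge\tilde a\big(\varphi(\omega+2s+s^2)-s\big)\ge\tilde a\Big(\varphi\omega-\frac{(2\varphi-1)^2}{4\varphi}\Big)=\Big(\frac34+o(1)\Big)a.
\]
We integrate from $t$ to $+\infty$. Since $2\Theta\ge\rho^2$, and $a\le d-c$ by \eqref{cutter},
\[
\Big(\frac34+o(1)\Big)I(t)\le\frac{d^2-2\Theta}{2d}+\tilde a\le d-\rho+\tilde a=(1+o(1))(d-c).
\]
By \eqref{delta}, $d-r=d-c-\delta\ge(1-\frac1{2\omega})(d-c)$. Hence $I(t)\le(\frac83+o(1))(d-r(t))$, which proves \eqref{tail}. In particular, $a$ is integrable.

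\emph{Step 3.} Let $C:=\max\{36,\kappa\}$. By Lemmas \ref{lem:quasi} and \ref{lem:trap}, for all large $t$,
\begin{equation}\label{point}
a(t)\le\frac{2C}{t}I(t/2),\qquad a(t)\le C\,I(t-1).
\end{equation}
The first inequality gives $a(t)=o(1/t)$ and completes the proof of (i).

\emph{Step 4.} Every point of $Z$ has norm at least $d$, so $d-r\le\dist(x,Z)$. Under \eqref{EB}, inequality \eqref{tail} gives $I\le3ka^\theta$ for large $t$, that is,
\[
\dot I\le-\big(I/(3k)\big)^{1/\theta}.
\]
Hence $I(t)=O(e^{-t/(3k)})$ if $\theta=1$, and $I(t)=O(t^{-\theta/(1-\theta)})$ if $\theta<1$. Now (ii) follows from \eqref{point} and from $\|x-\bar z\|^2\le d^2-r^2\le2d\,I$.
\end{proof}

\subsection{Trajectories issued from the anchor}
We first show that, for moderate $\kappa$, the halfspace $H(\bar w,x(t))$ is inactive at all positive times.

\begin{proposition}\label{prop:inactive}
Assume \ref{C} with $\kappa<7+4\sqrt3$, and let $x_0=0$. Then $ac>h^2$ for all $t>0$, and $\int_0^{+\infty}a\le d/\beta$.
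\end{proposition}

\begin{proof}
The bound on $\kappa$ means $\kappa^2-14\kappa+1<0$, that is, $\beta>0$. Put $\hat\sigma:=\ip{N^{-1}n}{n}$. By the spectral theorem, $N/\sigma_0+\kappa\sigma_0N^{-1}\le(1+\kappa)\Id$. This gives the Kantorovich inequality $\sigma\hat\sigma\le(1+\kappa)^2/(4\kappa)$.

By the proof of Proposition \ref{prop:local}, $u:=ac-h^2$ is positive for small $t>0$. Let $(0,t_*)$ be the maximal interval on which $u>0$. There $\omega=1$, so \eqref{d2} gives $\dot\rho\ge a(1+s)^2\ge0$. Moreover, $\dot\ell^2\le\hat\sigma\|\dot m\|_N^2$ by \eqref{d0} and the Cauchy--Schwarz inequality. Hence \eqref{d1} gives
\[
\dot c\ge a+\frac1\ell\Big(a\dot\ell+\frac{\dot\ell^2}{\hat\sigma}\Big)\ge a-\frac{a^2\hat\sigma}{4\ell}=a\Big(1-\frac{\sigma\hat\sigma}4\Big)\ge\beta a.
\]
So $c$ and $\rho$ are positive and nondecreasing on $(0,t_*)$. Since $u=c\rho-r^2$ and $\frac d{dt}r^2=2u$, we get $\dot u\ge-2u$. Thus $u$ cannot vanish in finite time, and $t_*=+\infty$. It remains to integrate $\dot c\ge\beta a$ and to use $c(0)=0$ and $c\le d$.
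\end{proof}

The exact bound is obtained from the quotient $\rho/(a+\delta)$. The simpler quotient $\rho/a$ corresponds to the reciprocal of the adaptive anchoring coefficient in the Halpern-type iterations of \cite[Theorem 7.2]{SPR} and \cite{HXDM}, and the idea of proving its linear growth comes from these papers. The term $\delta$ is the correction that we use for \eqref{S}. The resulting bound is the continuous counterpart of Lieder's bound for Halpern's iteration \cite{Lieder}.

\begin{proof}[Proof of Theorem \ref{thm:anchor}]
(ii) By Proposition \ref{prop:inactive}, $\omega\equiv1$. Lemma \ref{lem:quasi} then gives $t\,a(t)\le36\int_0^ta\le36d/\beta$.

(i) Take $N=\Id$ and $\kappa=1$. Then $\ell=a$, and again $\omega\equiv1$. Put $\zeta:=\dot c-a$. By \eqref{d0} and \eqref{d1}, almost everywhere,
\begin{equation}\label{fne}
\dot a=\ip{\dot m}{n},\qquad a\zeta=\ip{\dot m}{x^\perp},\qquad\zeta-\dot a\ge\|\dot m\|^2/a.
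\end{equation}
Let $\Phi:=a+\delta>0$. From $r\dot r=ac-h^2$ and $h^2=\delta(r+c)$ we obtain $a-\dot r=\delta(\rho+r)/r$. Hence
\[
\dot\rho=a+\zeta+\dot a,\qquad\dot\Phi=\dot a-\zeta-\frac{\delta(\rho+r)}{r}.
\]
Since $\rho+\Phi=2a+r$ and $\rho-\Phi=c-\delta=r-2\delta$, this gives
\[
\Phi\dot\rho-\rho\dot\Phi-\Phi^2=r(\zeta-\dot a)+2(a\zeta+\delta\dot a)+\delta\Big(\frac{\rho^2}{r}+c-\delta\Big).
\]
We have $\|x^\perp+\delta n\|^2=h^2+\delta^2=2r\delta$. So, by \eqref{fne},
\[
r(\zeta-\dot a)+2(a\zeta+\delta\dot a)\ge\frac ra\|\dot m\|^2+2\ip{\dot m}{x^\perp+\delta n}\ge-\frac ar\|x^\perp+\delta n\|^2=-2a\delta.
\]
Using $\rho=a+c$ and $r=c+\delta$, we conclude that
\[
\Phi\dot\rho-\rho\dot\Phi-\Phi^2\ge\frac\delta r\big(\rho^2-2ar+r(c-\delta)\big)=\frac\delta r\big((a-\delta)^2+2c^2-2\delta^2\big).
\]
The right-hand side is nonnegative. This is clear if $\delta\le c$. If $\delta>c$, then $ac>h^2=\delta(2c+\delta)$ gives $a>3\delta$, so $(a-\delta)^2>4\delta^2$.

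Thus $\frac d{dt}(\rho/\Phi)\ge1$ almost everywhere. Since $\rho(0)=\Phi(0)$, we get $\rho\ge(1+t)\Phi$. By \eqref{cutter},
\[
a\le\Phi\le\frac\rho{1+t}\le\frac d{1+t}.
\]
The assertion on equality is Example \ref{ex:sharp}(a) below.
\end{proof}

\begin{example}[Sharpness]\label{ex:sharp}
Let $\alpha:[0,+\infty)\to(0,+\infty)$ be integrable and locally Lipschitz, with $-\alpha\le\dot\alpha\le0$ almost everywhere. Put $x(t):=\int_0^t\alpha$ and $d:=\int_0^{+\infty}\alpha$. Define $v:\mathbb R\to\mathbb R$ by $v(x(t)):=\alpha(t)$, with $v:=\alpha(0)$ on $(-\infty,0]$ and $v:=0$ on $[d,+\infty)$. Then $v$ is nonincreasing and $1$-Lipschitz, so $\T:=\Id+v$ is firmly nonexpansive, and $\bar z=d$. On $\D=[0,d]$ we have $F=v$. Hence $x(\cdot)$ solves \eqref{S} with $x_0=\bar w=0$, and its residual is $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item For $\alpha(t)=\min\{1,e^{t_*-t}\}$ we have $d=1+t_*$ and $\alpha(t_*)=1$. So equality holds in Theorem \ref{thm:anchor}(i) at the prescribed time $t_*\ge0$.
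\item Let $\varepsilon(t)>0$ tend to $0$. Choose $1\le t_j\to+\infty$ with $\varepsilon(t_j)\le4^{-j}$, and take $\alpha(t)=\sum_{j\ge1}2^{-j}t_j^{-1}e^{-t/t_j}$. Then $t_j\alpha(t_j)/\varepsilon(t_j)\ge2^j/e$. So $o(1/t)$ in Theorem \ref{thm:rate}(i) cannot be replaced by $O(\varepsilon(t)/t)$.
\item Let $\theta\in(0,1)$, $q=1/(1-\theta)$ and $\alpha(t)=(t+q)^{-q}$. Then $d-x(t)=\alpha(t)^\theta/(q-1)$, so \eqref{EB} holds. Hence the exponent for the residual in Theorem \ref{thm:rate}(ii) is optimal.
\end{enumerate}
\end{example}

\section{Projective dynamical systems for splitting methods}\label{sec:appl}

We return to \eqref{P}--\eqref{Dual}, with $\X=\HH\times\G$ and an arbitrary anchor $\bar w\notin Z$. The set \eqref{Z} is the set of zeros of the monotone operator
\[
\mathcal M(p,v^*):=(Ap+L^*v^*)\times(B^{-1}v^*-Lp).
\]
In the notation \eqref{block}, put $y(x):=(\hat p,\hat q^*)$. This is a warped resolvent of $\mathcal M$; see \cite{Comb} for this view of projective splitting.

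\begin{proposition}\label{prop:pd}
For all $\gamma,\mu>0$, the operator \eqref{Tpd} satisfies \ref{C} with $M=s^*$ and
\begin{equation}\label{kappa}
\kappa=\frac{\max\{\gamma^{-1}+\mu^{-1}\|L\|^2,\ \mu+\gamma\|L\|^2\}}{\min\{\gamma^{-1},\mu\}}.
\end{equation}
Moreover, $s^*(x)\in\mathcal My(x)$, and there is $C_0>0$ such that
\begin{equation}\label{compare}
\|x-y(x)\|+\|s^*(x)\|\le C_0\|x-\T x\|,\quad x\in\X.
\end{equation}
\end{proposition}

\begin{proof}
Since $\hat p^*\in A\hat p$ and $\hat q^*\in B\hat q$, we have $s^*(x)\in\mathcal My(x)$. Define
\[
\Delta(p,v^*):=(\gamma^{-1}p,\mu v^*),\qquad S(p,v^*):=(-L^*v^*,Lp),\qquad K:=\Delta+S.
\]
Substitution in \eqref{block} shows that
\begin{equation}\label{warp}
s^*(x)=K(x-y(x)),\qquad\eta(x)=\ip{y(x)}{s^*(x)}.
\end{equation}
As $S^*=-S$, the operator $K$ is coercive and hence has a bounded inverse. Put $N:=(K^{-1})^*\Delta K^{-1}$, so that $\|u\|_N^2=\ip{u}{K^{-1}u}$. Then $N^{-1}=K\Delta^{-1}K^*=\Delta-S\Delta^{-1}S$, that is,
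\[
N^{-1}(p,v^*)=\big(\gamma^{-1}p+\mu^{-1}L^*Lp,\ \mu v^*+\gamma LL^*v^*\big).
\]
This gives $\sigma_0\Id\le N\le\kappa\sigma_0\Id$, where $1/\sigma_0$ is the numerator in \eqref{kappa}.

For $u:=s^*(x)-s^*(x')$, \eqref{warp} and the monotonicity of $\mathcal M$ give
\[
\ip{u}{x-x'}=\ip{u}{y(x)-y(x')}+\ip{u}{K^{-1}u}\ge\|u\|_N^2,
\]
which is \eqref{coco}. Likewise $\ip{x}{s^*(x)}-\eta(x)=\|s^*(x)\|_N^2$, so the projection \eqref{Tpd} has the form \eqref{TM}. If $s^*(x)=0$, then $\T x=x=y(x)$ and $0\in\mathcal Mx$. Conversely, if $0\in\mathcal Mx$, then $\hat p=p$ and $\hat q=Lp$, so $y(x)=x$ and $s^*(x)=0$. Finally, \eqref{compare} follows from \eqref{warp} and $\|x-\T x\|\ge\sigma_0\|s^*(x)\|$.
\end{proof}

\begin{theorem}\label{thm:pd}
Let the set \eqref{Z} be nonempty, let $\gamma,\mu>0$, and let $\T$ be given by \eqref{Tpd}. For every $x_0\in\D$, system \eqref{S} has a unique solution on $[0,+\infty)$, and the following hold.
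\begin{enumerate}[label=\textup{(\roman*)}]
\item Both $x(t)$ and $y(x(t))$ converge strongly to $\bar z=P_Z(\bar w)$.
\item The functions $\|x(t)-\T x(t)\|$ and $\dist(0,\mathcal My(x(t)))$ are integrable on $[0,+\infty)$ and are $o(1/t)$.
\item Suppose that, for some $k_0>0$ and $\theta\in(0,1]$, we have $\dist(y,Z)\le k_0\|u\|^\theta$ for all $(y,u)$ in the graph of $\mathcal M$ near $(\bar z,0)$. Then the rates of Theorem \ref{thm:rate}\textup{(ii)} hold for some $k>0$.
\item If $x_0=\bar w$ and the number \eqref{kappa} is less than $7+4\sqrt3$, then the bound of Theorem \ref{thm:anchor}\textup{(ii)} holds. This is the case, for instance, if $\gamma\mu=1$ and $\gamma\|L\|\le3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence, uniqueness, (i), (ii) and (iv) follow from Proposition \ref{prop:pd}, Remark \ref{rem:C} and Theorems \ref{thm:exist}--\ref{thm:anchor}. Note that $\kappa=1+\gamma^2\|L\|^2$ when $\gamma\mu=1$. For (iii), \eqref{compare} and $\|x-\T x\|\le\|x-\bar z\|$ show that $(y(x),s^*(x))\to(\bar z,0)$ as $x\to\bar z$. Hence, near $\bar z$,
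\[
\dist(x,Z)\le\|x-y(x)\|+k_0\|s^*(x)\|^\theta\le(C_0+k_0C_0^\theta)\|x-\T x\|^\theta,
\]
which is \eqref{EB}.
\end{proof}

We close with some instances of these results.
\begin{enumerate}[label={Ex \arabic*.}]
\item Let $\HH$ and $\G$ be finite-dimensional, and let the graphs of $A$ and $B$ be finite unions of convex polyhedra, as in linear and convex quadratic programming. Then the graph of $\mathcal M^{-1}$ is of the same kind, and by Robinson's theorem \cite{Rob} such a multifunction is locally upper Lipschitz. That is, $\dist(y,Z)\le k_0\|u\|$ whenever $u\in\mathcal My$ is small enough. So $x(t)\to\bar z$ exponentially, without strong monotonicity or uniqueness of the solution.
\item The resolvent $\T=J_A$ is firmly nonexpansive. So is $\T=\frac12(\Id+J_{\gamma A}(\Id-\gamma B))$ when $B$ is $\beta_0$-cocoercive and $0<\gamma\le2\beta_0$. For these two systems, both listed in \cite[Section 7]{BDR}, we obtain strong convergence, the rates of Theorem \ref{thm:rate} and, for $x_0=\bar w$, the bound $d/(1+t)$.
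\item Let $f:\X\to\mathbb R$ be convex with a locally Lipschitz gradient, and let $Z=\{f\le0\}\neq\emptyset$. The subgradient projector, equal to $x-f(x)\nabla f(x)/\|\nabla f(x)\|^2$ for $x\notin Z$ and to $x$ on $Z$, satisfies \ref{A} by the gradient inequality. It satisfies \ref{B} because $\nabla f$ is monotone. Thus $x(t)\to P_Z(\bar w)$ strongly, with no Slater condition.
\end{enumerate}

\section{Appendix -- an auxiliary lemma}

The existence part of the next lemma is the classical Hartman--Stampacchia--Minty argument for generalized monotone maps; compare \cite{Yao,HS}. For nonexpansive $\T$, the point $y$ lies on Browder's approximating curve \cite{Bro}. Condition \eqref{qm} is assumption \ref{B} written in terms of $n$.

\begin{lemma}\label{lem:minty}
Let $n:\mathbb B(0,d)\to\X$ be continuous, with $\|n\|\equiv1$ and
\begin{equation}\label{qm}
\ip{n(y)}{y-x}>0\ \Longrightarrow\ \ip{n(x)}{y-x}\ge0,\qquad x,y\in\mathbb B(0,d).
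\end{equation}
For every $R\in(0,d)$ there is a point $y$ with $y=Rn(y)$. Moreover, for each $\varepsilon>0$ there is $\nu>0$ such that
\[
\ip{n(x)}{y-x}\ge\nu\quad\text{whenever }\|x\|\le R\text{ and }\|x-y\|\ge\varepsilon.
\]
\end{lemma}

\begin{proof}
The conclusion of \eqref{qm} also holds when $\ip{n(y)}{y-x}=0$. To see this, apply \eqref{qm} to $x-\tau n(y)$ and let $\tau\downarrow0$.

Let $V$ be the closed ball of radius $R$ centred at $0$. For $x\in V$, the set
\[
V_x:=\{y\in V\mid\ip{n(x)}{y-x}\ge0\}
\]
is weakly compact. Let $Y$ be a finite-dimensional subspace. By Brouwer's theorem, the map $y\mapsto P_{V\cap Y}(y+n(y))$ has a fixed point $y_Y\in V\cap Y$. Then $\ip{n(y_Y)}{y_Y-x}\ge0$, and hence $y_Y\in V_x$, for all $x\in V\cap Y$. So the sets $V_x$ have the finite intersection property, and they have a common point $y$.

For $x\in V$ and $\tau\in(0,1]$, the inclusion $y\in V_{y+\tau(x-y)}$ gives $\ip{n(y+\tau(x-y))}{y-x}\ge0$. Letting $\tau\downarrow0$ and taking $x=Rn(y)$, we obtain $\ip{n(y)}{y}\ge R$. Thus $y=Rn(y)$.

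Now let $\|x\|\le R$ and $\|x-y\|\ge\varepsilon$. Then
\[
\ip{n(y)}{y-x}=\frac{\|y-x\|^2+R^2-\|x\|^2}{2R}\ge\frac{\varepsilon^2}{2R}.
\]
By the continuity of $n$ at $y$, there is $\nu\in(0,d-R)$, independent of $x$, such that for $\|y'-y\|\le\nu$
\[
\ip{n(y')}{y'-x}\ge\frac{\varepsilon^2}{2R}-2R\|n(y')-n(y)\|-\nu>0.
\]
By \eqref{qm}, $\ip{n(x)}{y'-x}\ge0$ for all such $y'$. The choice $y'=y-\nu n(x)$ completes the proof.
\end{proof}

\end{document}
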